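# Classification on unknown positively curved manifolds from polynomially many observations

Claude

*Autonomous unpublished manuscript*

**Summary:** Let two classes be distributed on two unknown closed connected $d$-dimensional submanifolds of a Euclidean unit ball, with densities at most $B$ with respect to the uniform laws. Suppose that both manifolds have Ricci curvature at least $\kappa d>0$ and normal curvatures at most $1/\tau$, and that the two uniform laws are at Wasserstein distance at least $\delta$. We construct a rule whose expected probability of error after $n$ observations is at most $3Be^{-cd}+d^k/n$, where $c>0$ and $k$ depend only on $\kappa$, $\tau$ and $\delta$. The uniform law on such a manifold can likewise be estimated to any fixed Wasserstein accuracy from polynomially many observations. Without the sign condition on the curvature, every rule needs exponentially many observations in the worst case, and the kernel rule needs that many even with it. The results concern sample size, not computation time.

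AMS subject classification: Primary: 62G05, 62H30; Secondary: 58J65
Key words and phrases: Classification, curse of dimensionality, Ricci curvature, metric entropy, stochastic flow

## 1 Introduction

Directions, rotations, subspaces and shapes are all points of Riemannian manifolds, and many other data are believed to lie on a manifold which is not known in advance. The statistical appeal of this belief is that the intrinsic dimension $d$ replaces the ambient one in rates of convergence. Yet $d$ need not be small. For instance, a planar shape with fifty landmarks is a point of a manifold of dimension $96$.

Loubes and Pelletier (2008) proved that the kernel rule on a given closed manifold is strongly consistent when its bandwidth satisfies $h_n\to0$ and $nh_n^d\to\infty$. They left the case of an unknown geometry for later work. Their second condition comes from the number of balls needed to cover the manifold, and it calls for a sample of size exponential in $d$. Unknown manifolds have since been treated in regression (Bickel and Li, 2007), classification (Reeve and Brown, 2017), support estimation (Aamari and Levrard, 2019) and Wasserstein estimation (Weed and Bach, 2019; Divol, 2022). At fixed smoothness, all these rates again translate into exponential sample sizes, and exponential lower bounds are known for related problems under bounds on the reach (Narayanan and Niyogi, 2009; Narayanan and Mitter, 2010). Curvature bounds have been used to control covering numbers and effective dimensions (Kiani et al., 2024; McRae et al., 2020). Polynomial sample sizes are known for nonparametric classes in flat space under the Gaussian law (Klivans et al., 2008); see Bizeul and Klartag (2025) for log-concave laws. To the best of our knowledge, no polynomial bound is available for an unknown manifold subject only to curvature conditions. The aim of this paper is to prove one.

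Let $(X,Y)$ be a random pair in $\mathbb R^m\times\{0,1\}$. The probability of error of a classifier $\gamma:\mathbb R^m\to\{0,1\}$ is
$$L(\gamma)=\mathbf P(\gamma(X)\ne Y).$$
A rule $\hat\gamma_n$ is a classifier built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and we study $\mathbb E L(\hat\gamma_n)$. Each class is carried by its own unknown manifold, and the two are separated in Wasserstein distance.

We show that, if the manifolds have bounded normal curvatures and Ricci curvature of the order of that of the unit sphere, then a number of observations polynomial in $d$, and independent of $m$, suffices. Such a sample is far too small to cover either manifold. The proof covers the *family of manifolds* instead: the uniform law on any of them is close to a linear image of the solution of a linear stochastic differential equation with polynomially many coefficients. Positive curvature enters only through a diameter bound and a logarithmic Sobolev inequality, and the main theorem is stated in that generality.

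The ingredients have the following origins. Moment estimates for gradient Brownian flows in terms of the Ricci tensor and the second fundamental form are classical (Elworthy et al., 1999), as is the description of a flow by a linear equation on functions (Kunita, 1990; Le Jan and Raimond, 2002). Milman (2018) counts eigenvalues by hypercontractivity, and Mikulincer and Shenfeld (2024) represent measures as regular images of Brownian motion. The selection of an element of a net follows Yatracos (1985). What we add is a finite-dimensional truncation of the flow whose error does not depend on $d$ (Lemma 4.4), and the entropy bound that results from it (Proposition 4.1).

Section 2 defines the class of laws and lists the known results that we use. In Section 3, we define the rule and state the upper and lower bounds. The proofs are gathered in Section 4.

## 2 Notation and definitions

Let $(M,g)$ be a smooth connected Riemannian manifold of dimension $d\ge2$ which is closed, i.e., compact and without boundary. We write $d_g$ for its geodesic distance, $v_g$ for its volume measure and $\Delta_g$ for its Laplacian. Let $\sigma=e^{-V}v_g$ be a probability measure, with $V$ smooth. For constant $V$, this is the *uniform law*. Set
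$$\mathcal Lf=-\Delta_gf+\langle\nabla V,\nabla f\rangle,\qquad \mathcal E(f)=\int_M|\nabla f|^2\,\mathrm d\sigma,\qquad \mathrm{Ric}_V=\mathrm{Ric}+\nabla^2V .$$
The semigroup $P_t=e^{-t\mathcal L}$ has a symmetric density $p_t(x,y)$ with respect to $\sigma$. The norm of $L^2(\sigma)$ is $\|\cdot\|$. For vector-valued functions, operators act on each component, and $\|\cdot\|^2$ and $\mathcal E$ are summed over components. For vectors and matrices, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm.

Given an isometric immersion $\iota:M\to\mathbb R^q$ with second fundamental form $\mathrm{II}$, the *third fundamental form* is
$$\mathrm{III}(w,w)=\sum_{j=1}^d|\mathrm{II}(w,w_j)|^2,$$
where $(w_j)$ is an orthonormal basis of the tangent space. The *normal curvatures* are the numbers $|\mathrm{II}(w,w)|$ with $|w|=1$. The *reach* of an embedded submanifold equals $\inf_{x\neq y}|y-x|^2/(2\operatorname{dist}(y-x,T_xM))$ (Federer, 1959, Theorem 4.18). If it is at least $\tau$, the normal curvatures are at most $1/\tau$. The Wasserstein distance is
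$$W_1(\mu,\mu')=\sup\Big\{\int\varphi\,\mathrm d(\mu-\mu'):\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

Fix $A\ge1$. We call $(M,g,\sigma)$ *admissible* if:

(H1) the diameter of $M$ is at most $A$;

(H2) for some isometric immersion of $M$, we have $\mathrm{III}-\mathrm{Ric}_V\le Ad\,g$;

(H3) $\int f^2\log f^2\,\mathrm d\sigma\le\frac{2A}{d}\,\mathcal E(f)$ for all smooth $f$ with $\|f\|=1$.

Let $\mathcal P_m=\mathcal P_m(d,A)$ be the set of image laws $\Psi_\#\sigma$, where $(M,g,\sigma)$ is admissible and $\Psi:(M,d_g)\to\mathbb R^m$ is 1-Lipschitz with $|\Psi|\le A$. The map $\Psi$ need not be smooth, injective, or related to the immersion in (H2). None of $M$, $g$, $V$ and $\Psi$ is known to the statistician.

The main example is the uniform law on a submanifold of the unit ball with
$$\mathrm{Ric}\ge\kappa d\,g\qquad\text{and normal curvatures at most }1/\tau,\tag{2.1}$$
where $\kappa,\tau>0$. Indeed, Myers' theorem bounds the diameter by $\pi/\sqrt\kappa$, polarization gives $\mathrm{III}\le\tau^{-2}d\,g$, and the Bakry–Émery criterion gives (H3) with constant $2/(\kappa d)$. Hence one may take $A=\max\{1,\kappa^{-1},\pi\kappa^{-1/2},\tau^{-2}\}$. Condition (2.1) is nonparametric: up to a change of constants, it is preserved by $C^2$-small deformations in any codimension.

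For a minimal submanifold of the unit sphere, the Gauss equation reads $\mathrm{III}=d\,g-\mathrm{Ric}$, so the Ricci bound alone implies admissibility. This covers, with $\kappa=1/6$, the standard normalized embeddings of the rotation groups, the real Grassmann manifolds and Kendall's planar shape spaces.

We shall use four known facts. For the first three, which hold on every admissible space, see also Bakry et al. (2014, Chapter 5).

(a) *Herbst's bound.* For every 1-Lipschitz $f$ with $\int f\,\mathrm d\sigma=0$, we have $\int e^{sf}\mathrm d\sigma\le e^{As^2/(2d)}$. Hence $\sigma(f\ge t)\le e^{-dt^2/(2A)}$ for $t\geq0$.

(b) *Hypercontractivity* (Gross, 1975). We have $\|P_sf\|\le\|f\|_{L^\ell(\sigma)}$ for $\ell=1+e^{-2ds/A}$.

(c) *Harnack inequality* (Wang, 1997). Since (H2) implies $\mathrm{Ric}_V\ge-Ad\,g$,
$$(P_tf(x))^2\le P_t(f^2)(y)\exp\Big(\frac{Ad\;d_g(x,y)^2}{1-e^{-2Adt}}\Big).$$

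(d) *Stochastic flows* (Kunita, 1990, Chapter 4 and Section 6.1). Let $Z_0,\dots,Z_q$ be smooth vector fields on $M$, and let $\beta^1,\dots,\beta^q$ be independent Brownian motions. The Stratonovich equation $\mathrm dx=-Z_0\,\mathrm dt-\sum_{a\ge1}Z_a\circ\mathrm d\beta^a$ generates a flow of diffeomorphisms. If $\psi_t$ is its inverse and $f$ is smooth, then $u_t=f\circ\psi_t$ satisfies the Itô equation
$$\mathrm du_t=\Big(Z_0+\frac12\sum_{a\ge1}Z_a^2\Big)u_t\,\mathrm dt+\sum_{a\ge1}Z_au_t\,\mathrm d\beta^a_t .$$
Every spatial derivative of $u_t$ has moments of all orders, bounded uniformly over $M$ and bounded time intervals.

Throughout, $C$ denotes a constant depending only on $A$, whose value may change from line to line.

## 3 Classification rule

For $0<\varepsilon\le1/2$, set
$$N_\varepsilon=\big\lceil d^{\,\varepsilon^{-C_0}}\big\rceil,$$
where $C_0=C_0(A)$ is the constant of Proposition 4.1 below. Fix $0<\delta\le1/2$ and $n\ge2$, and put $\varepsilon=\delta/14$, $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The rule $\hat\gamma_n$ is defined in three steps, with ties broken in a fixed measurable way.

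1. For $y=0,1$, let $\hat S_y$ be spanned by the $\min\{m,N_\varepsilon\}$ leading eigenvectors of
$$\hat\Sigma_y=\frac1{n_1}\sum_{i\le n_1}\mathbf 1_{\{Y_i=y\}}X_iX_i^{\mathsf T}.$$
Let $Q$ be the orthogonal projection onto $\hat S_0+\hat S_1$. We identify this space with $\mathbb R^{m'}$, where $m'\le2N_\varepsilon$.

2. Let $\eta_1,\dots,\eta_J\in\mathcal P_{m'}$ form a smallest $\varepsilon$-net of $\mathcal P_{m'}$ for $W_1$. For each pair $(i,j)$, choose a 1-Lipschitz function $\varphi_{ij}$ such that
$$\int\varphi_{ij}\,\mathrm d\eta_j=-\int\varphi_{ij}\,\mathrm d\eta_i=\tfrac12W_1(\eta_i,\eta_j).\tag{3.1}$$
Such a function exists by the Arzelà–Ascoli theorem.

3. Let $\mathcal H$ consist of the classifiers $x\mapsto\mathbf 1_{\{\varphi_{ij}(Qx)>0\}}$ and the two constant classifiers. Then $\hat\gamma_n$ is an element of $\mathcal H$ with the fewest errors on the last $n_2$ observations.

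The only parameters of the rule are $d$, $A$ and $\delta$. Our main result is the following.

**Theorem 3.1** *Let $\mu_0,\mu_1\in\mathcal P_m(d,A)$ satisfy $W_1(\mu_0,\mu_1)\ge\delta$, where $0<\delta\le1/2$. Suppose that, for $y=0,1$, the law of $X$ given $Y=y$ has a density at most $B$ with respect to $\mu_y$. Then, for all $m$, all $n\ge2$ and all class probabilities,*
$$\mathbb EL(\hat\gamma_n)\le3B\exp\Big(-\frac{d\,\delta^2}{392A}\Big)+\frac{d^{\,\delta^{-C}}}{n},$$
*where $C$ depends only on $A$.*

In particular, the theorem applies to any two submanifolds of the unit ball which satisfy (2.1) and are at distance at least $\delta$ from each other. The manifolds may also intersect, provided that their uniform laws are $\delta$-separated. The densities need no regularity and no lower bound, and $B$ may grow exponentially with $d$ at a small enough rate.

The law itself can be learned at the same cost.

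**Theorem 3.2** *For $0<\delta\le1/2$ and $n\ge d^{\,\delta^{-C}}$, where $C$ depends only on $A$, there is an estimator $\hat\mu_n$ based on $n$ independent observations from $\mu$ such that, for all $m$,*
$$\sup_{\mu\in\mathcal P_m(d,A)}\mathbb E\,W_1(\hat\mu_n,\mu)\le\delta .$$

The next result shows that the exponent must grow like a power of $1/\delta$, that (H3) cannot be dropped, and that the kernel rule does not achieve the bound.

**Theorem 3.3**

(i) *Let $A\ge\pi$ and $\delta\le1/14$, and let $d$ be large enough in terms of $\delta$. Let $m=d^2+d+1$. For every rule based on $n\le d^{\,1/(32\delta^2)}$ observations, there are two equiprobable classes with laws in $\mathcal P_m(d,A)$, whose supports are at distance at least $\delta$, for which the expected error is at least $1/4$.*

(ii) *There is an absolute constant $c>0$ such that the following holds for large $d$. For every rule based on $n\le e^{d/10}$ observations, there are two $d$-spheres smoothly embedded in the unit ball of $\mathbb R^{d+3}$, with reaches and mutual distance at least $c$ and geodesic diameters at most $1/c$, such that the expected error is at least $1/4$ when the classes are equiprobable and uniform on them.*

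(iii) *Let class $0$ have probability $2/3$ and be uniform on $\frac12S^d$, and let class $1$ be uniform on the unit sphere $S^d$. For large $d$ and $n\le e^{d/40}$, the kernel rule which predicts $0$ when $\sum_i(-1)^{Y_i}K(|x-X_i|/h)\ge0$ has expected error at least $1/7$. This holds for every nonnegative nonincreasing $K$ and every $h>0$, even if they depend on the data and on $x$.*

The spheres in (ii) satisfy (H1) and (H2) with an absolute constant $A$. Thus bounded curvature, reach and diameter leave the problem exponential, whereas adding the Ricci bound of (2.1) makes it polynomial.

These results have four limitations. The rule is not computationally efficient. The exponents $\delta^{-C}$ and $\delta^{-2}/32$ do not match. Theorem 3.1 concerns separated classes, so it says nothing about a label which varies smoothly within one manifold, and its first term does not decrease with $n$. Finally, we do not know whether the bound on the normal curvatures can be removed from (2.1).

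## 4 Proofs

Section 4.1 bounds the metric entropy of $\mathcal P_m$, and Section 4.2 contains three statistical lemmas. Theorems 3.1 and 3.2 are proved in Section 4.3, and Theorem 3.3 in Section 4.4.

### 4.1 Covering number

**Proposition 4.1** *There is a constant $C_0$ depending only on $A$ such that, for all $d\ge2$, $m\ge1$ and $0<\varepsilon\le1/2$:*

(i) *for each $\mu\in\mathcal P_m$, there is a linear subspace $S$ of dimension at most $N_\varepsilon$ with $\int\operatorname{dist}(x,S)^2\mu(\mathrm dx)\le\varepsilon^2$;*

(ii) *$\mathcal P_m$ contains an $\varepsilon$-net for $W_1$ with at most $\exp(mN_\varepsilon)$ elements.*

In the next three lemmas, $(M,g,\sigma)$ is a fixed admissible space. The first shows that the diffusion mixes at the scale $\varepsilon$ within a time of order $1/d$, and that $\mathcal L$ has few eigenvalues of order $d$.

**Lemma 4.2** (i) *Let $b=1+A\log(3A^2/\varepsilon)$. For all $x\in M$ and all 1-Lipschitz $f$, we have $|P_{b/d}f(x)-\int f\,\mathrm d\sigma|\le\varepsilon$.*

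(ii) *For $K\ge1$, the number of eigenvalues of $\mathcal L$ in $[0,Kd]$, counted with multiplicity, is at most $d^{CK}$.*

**Proof:** Apply (c) with $t=1/d$, use (H1), and integrate in $y$. This gives $(P_{1/d}f(x))^2\le e^{2A^3d}\|f\|^2$ for all $f$. So the density $p=p_{1/d}(x,\cdot)$ satisfies $\|p\|^2\le e^{2A^3d}$. For $1\le\ell\le2$, Jensen's inequality under $p\,\mathrm d\sigma$ gives $\int p^\ell\,\mathrm d\sigma\le\|p\|^{2(\ell-1)}$. Since $p_{1/d+s}(x,\cdot)=P_sp$, fact (b) yields
$$\log\|p_{1/d+s}(x,\cdot)\|^2\le4A^3d\,e^{-2ds/A},\qquad s\ge0.\tag{4.1}$$

Put $t=1/d+s$. By Jensen's inequality, the relative entropy $H$ of $p_t(x,\cdot)\sigma$ with respect to $\sigma$ is at most the left-hand side of (4.1). If $f$ is 1-Lipschitz and centered, the variational formula for $H$ and fact (a) give $\theta P_tf(x)\le H+A\theta^2/(2d)$ for all real $\theta$. Therefore
$$|P_tf(x)|\le\sqrt{2AH/d}\le3A^2e^{-ds/A}.$$
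Taking $ds=b-1$ proves (i).

Next, choose $s$ so that the right-hand side of (4.1) equals $1$. Then $2td=2+A\log(4A^3d)$, and the eigenvalues $\lambda_j$ of $\mathcal L$ satisfy
$$\sum_je^{-2t\lambda_j}=\int_M\|p_t(x,\cdot)\|^2\sigma(\mathrm dx)\le e .$$
Hence at most $e^{1+2tdK}\le d^{CK}$ of them lie in $[0,Kd]$. □

Let $\iota=(\iota_1,\dots,\iota_q)$ be the immersion in (H2), and define
$$D_af=\langle\nabla\iota_a,\nabla f\rangle,\qquad Df=(D_1f,\dots,D_qf)=\mathrm d\iota(\nabla f).$$

**Lemma 4.3** *For every smooth $f$, we have $\sum_aD_a^2f=\Delta_gf$, $\|Df\|^2=\mathcal E(f)$ and*
$$\mathcal E(Df)\le\|\mathcal Lf\|^2+Ad\,\mathcal E(f).\tag{4.2}$$

**Proof:** Since $\iota$ is isometric, $\sum_a\mathrm d\iota_a\otimes\mathrm d\iota_a=g$. This gives $|Df|=|\nabla f|$ and $\sum_a|\nabla\iota_a|^2=d$. Consequently
$$\sum_aD_a^2f=\sum_a\nabla^2f(\nabla\iota_a,\nabla\iota_a)+\frac12\Big\langle\nabla\sum_a|\nabla\iota_a|^2,\nabla f\Big\rangle=\Delta_gf .$$
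The derivative of $Df$ in a tangent direction $w$ is the orthogonal sum $\mathrm d\iota(\nabla_w\nabla f)+\mathrm{II}(w,\nabla f)$. Summing the squares over an orthonormal basis, we obtain
$$\mathcal E(Df)=\int_M\big(|\nabla^2f|^2+\mathrm{III}(\nabla f,\nabla f)\big)\,\mathrm d\sigma .$$
The integrated Bochner formula reads $\|\mathcal Lf\|^2=\int(|\nabla^2f|^2+\mathrm{Ric}_V(\nabla f,\nabla f))\,\mathrm d\sigma$. Subtracting and using (H2) gives (4.2). □

Now apply (d) with $Z_0=-\nabla V$ and $Z_a=\sqrt2D_a$. For smooth $f$, the process $u_t=f\circ\psi_t$ solves
$$\mathrm du_t=-\mathcal Lu_t\,\mathrm dt+\sqrt2\sum_aD_au_t\,\mathrm d\beta_t^a,\qquad u_0=f.\tag{4.3}$$
Taking expectations gives $\mathbb Eu_t=P_tf$. Thus $\psi_t(x)$ has law $p_t(x,\cdot)\sigma$.

Let $E$ be the span of the eigenfunctions of $\mathcal L$ with eigenvalue at most $Kd$, and let $\Pi$ be the orthogonal projection of $L^2(\sigma)$ onto $E$. When the components of $f$ belong to $E$, we compare (4.3) with the finite-dimensional linear equation
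$$\mathrm dv_t=-\mathcal Lv_t\,\mathrm dt+\sqrt2\sum_a\Pi D_av_t\,\mathrm d\beta^a_t,\qquad v_0=f,\tag{4.4}$$
driven by the same Brownian motions.

**Lemma 4.4** *Let $f\in E^m$ with $\mathcal E(f)\le d$, and let $T=b/d$ with $b>0$. Then*
$$\mathbb E\|u_T-v_T\|^2\le3e^{2Ab}\sqrt{b/K}.$$

**Proof:** In the applications of Itô's formula below, the stochastic integrals are martingales, by the moment bounds in (d) and the linearity of (4.4). First, (4.2) gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\,\mathcal E(u_t)=-2\,\mathbb E\|\mathcal Lu_t\|^2+2\,\mathbb E\,\mathcal E(Du_t)\le2Ad\;\mathbb E\,\mathcal E(u_t).$$
Hence $\mathbb E\,\mathcal E(u_t)\le de^{2Ab}$ on $[0,T]$, and
$$\int_0^T\mathbb E\|Du_t\|^2\,\mathrm dt\le be^{2Ab}.\tag{4.5}$$

Second, let $\rho_t=(I-\Pi)Dv_t$ be the part discarded in (4.4). By the spectral decomposition of $\mathcal L$,
$$\mathcal E(\Pi Dv_t)=\mathcal E(Dv_t)-\mathcal E(\rho_t)\qquad\text{and}\qquad\mathcal E(\rho_t)\ge Kd\,\|\rho_t\|^2 .$$
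Using (4.2) again,
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\,\mathcal E(v_t)=-2\,\mathbb E\|\mathcal Lv_t\|^2+2\,\mathbb E\,\mathcal E(\Pi Dv_t)\le2Ad\;\mathbb E\,\mathcal E(v_t)-2Kd\;\mathbb E\|\rho_t\|^2 .$$
Multiply by $e^{-2Adt}$ and integrate. Since $\mathcal E(v_0)\le d$ and $\mathcal E(v_T)\ge0$, we obtain
$$\int_0^T\mathbb E\|\rho_t\|^2\,\mathrm dt\le\frac{e^{2Ab}}{2K}.\tag{4.6}$$

Finally, $w_t=u_t-v_t$ starts from $0$ and has drift $-\mathcal Lw_t$ and diffusion coefficient $\sqrt2(Dw_t+\rho_t)$. We have $\|Dw_t\|^2=\mathcal E(w_t)$, and $\langle Dv_t,\rho_t\rangle=\|\rho_t\|^2$ in $L^2(\sigma)$. Therefore
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathbb E\|w_t\|^2&=-2\,\mathbb E\,\mathcal E(w_t)+2\,\mathbb E\|Dw_t+\rho_t\|^2\\&=4\,\mathbb E\langle Dw_t,\rho_t\rangle+2\,\mathbb E\|\rho_t\|^2\\&=4\,\mathbb E\langle Du_t,\rho_t\rangle-2\,\mathbb E\|\rho_t\|^2 .\end{aligned}$$
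The Cauchy–Schwarz inequality, (4.5) and (4.6) give $\mathbb E\|w_T\|^2\le4e^{2Ab}\sqrt{b/(2K)}$, which implies the claim. □

**Proof of Proposition 4.1:** Let $\mu=\Psi_\#\sigma\in\mathcal P_m$. Take $b$ as in Lemma 4.2, and set $T=b/d$ and $K=9be^{4Ab}\varepsilon^{-4}$. Note that $K\le\varepsilon^{-C}$. By Lemma 4.2, the dimension of $E$ is at most an integer $r\le d^{CK}$ which depends only on $d$, $A$ and $\varepsilon$.

Since $\Psi$ is 1-Lipschitz on a manifold of dimension $d$, we have $\mathcal E(\Psi)\le d$. So $f=\Pi\Psi$ satisfies
$$\mathcal E(f)\le d,\qquad\|\Psi-f\|^2\le1/K\le\varepsilon^2 .$$
The values of $f$ lie in the span of its coefficient vectors, of which there are at most $r$. This proves (i).

We turn to (ii). Since $\sigma$ is invariant under $P_T$, we have $\mathbb E\|(\Psi-f)\circ\psi_T\|^2\le\varepsilon^2$. By Lemma 4.4 and the choice of $K$, we also have $\mathbb E\|f\circ\psi_T-v_T\|^2\le\varepsilon^2$. Hence
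$$\int_M\mathbb E|\Psi(\psi_T(x))-v_T(x)|^2\,\sigma(\mathrm dx)\le4\varepsilon^2 .$$
Let $\mathbf e(x)$ be the vector of the values at $x$ of an orthonormal eigenbasis of $E$, so that $\int|\mathbf e|^2\mathrm d\sigma\le r$. By averaging, there is a point $x_0$ such that
$$\mathbb E|\Psi(\psi_T(x_0))-v_T(x_0)|^2\le8\varepsilon^2\qquad\text{and}\qquad|\mathbf e(x_0)|^2\le2r .$$
By Lemma 4.2(i), the law of $\Psi(\psi_T(x_0))$ is within $\varepsilon$ of $\mu$. Consequently
$$W_1\big(\mu,\operatorname{law}(v_T(x_0))\big)\le4\varepsilon.\tag{4.7}$$

It remains to count the possible laws of $v_T(x_0)$. Write (4.4) in the eigenbasis, pad with zeros to dimension $r$, and rescale time to $[0,1]$. Then $v_T(x_0)$ has the law of
$$\xi=\Gamma^{\mathsf T}U_1^{\mathsf T}\mathbf e,\qquad\text{where}\quad\mathrm dU_t=G_0U_t\,\mathrm dt+\sum_{a\ge1}G_aU_t\,\mathrm d\beta^a_t,\quad U_0=I.\tag{4.8}$$
Here $\mathbf e=\mathbf e(x_0)$, the $r\times m$ matrix $\Gamma$ contains the coefficients of $f$, and the $r\times r$ matrices $G_0$ and $G_a$ represent $-T\mathcal L$ and $\sqrt{2T}\,\Pi D_a$ on $E$. They satisfy
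$$|\Gamma|\le A,\qquad|G_0|^2\le r(bK)^2,\qquad\sum_{a\ge1}|G_a|^2\le2T\sum_{\lambda_j\le Kd}\lambda_j\le2rbK .$$
The linear map $z\mapsto\sum_{a\ge1}z_aG_a$ has rank at most $r^2$. After an orthogonal change of the Brownian motions, which preserves $\sum_{a\geq1}|G_a|^2$, we may therefore assume that $a$ runs from $1$ to $r^2$. The parameter $\vartheta=(G_0,\dots,G_{r^2},\Gamma,\mathbf e)$ then belongs to a Euclidean ball of dimension at most $4mr^4$ and radius $R=3AbK\sqrt r$.

Take two parameters $\vartheta,\vartheta'$ in this ball, and solve (4.8) for both with the same Brownian motions. Itô's formula gives $\mathbb E|U_t'|^2\le re^{3R^2t}$ and
$$\frac{\mathrm d}{\mathrm dt}\mathbb E|U_t-U_t'|^2\le5R^2\,\mathbb E|U_t-U'_t|^2+2|\vartheta-\vartheta'|^2\,\mathbb E|U'_t|^2 .$$
By Gronwall's lemma, and since $r\le R^2$, it follows that $\mathbb E|\xi-\xi'|\le e^{CR^2}|\vartheta-\vartheta'|$. The ball has an $\varepsilon e^{-CR^2}$-net whose cardinality has logarithm at most
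$$4mr^4\big(CR^2+\log(3R/\varepsilon)\big)\le m\,d^{CK},$$
where we used that $b$ and $1/\varepsilon$ are at most $K\le d^K$. By (4.7), $\mathcal P_m$ is covered by that many $W_1$-balls of radius $5\varepsilon$. Choosing an element of $\mathcal P_m$ in each ball which meets it gives a $10\varepsilon$-net. We conclude by replacing $\varepsilon$ with $\varepsilon/10$ and taking $C_0$ large enough. □

### 4.2 Auxiliary results

**Lemma 4.5** *Let $\mu\in\mathcal P_m$, and let $\nu\le B\mu$ be a probability measure. Let $\varphi$ be 1-Lipschitz with $\int\varphi\,\mathrm d\mu=0$. Then $\nu(\varphi\ge t)\le Be^{-dt^2/(2A)}$ for $t\ge0$. If moreover $Be^{-d\varepsilon^2/(2A)}\le1/e$, then $\int\varphi_+^2\,\mathrm d\nu\le\varepsilon^2$ and $W_1(\mu,\nu)\le\varepsilon$.*

**Proof:** The tail bound is fact (a) applied to $\varphi\circ\Psi$. It implies
$$\int\varphi_+^2\,\mathrm d\nu\le\int_0^\infty\min\{1,Be^{-ds/(2A)}\}\,\mathrm ds=\frac{2A}d(1+\log B)\le\varepsilon^2 .$$
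In particular, $\int\varphi\,\mathrm d\nu\le\varepsilon$ for every such $\varphi$, so $W_1(\mu,\nu)\le\varepsilon$. □

**Lemma 4.6** *Let $\nu$ have second moment matrix $\Sigma$, let $\Sigma'$ be a symmetric matrix, and let $\hat S$ be spanned by its $\min\{m,N\}$ leading eigenvectors. For every linear subspace $S$ of dimension at most $N$,*
$$\int\operatorname{dist}(x,\hat S)^2\,\nu(\mathrm dx)\le\int\operatorname{dist}(x,S)^2\,\nu(\mathrm dx)+\sqrt{2N}\,|\Sigma'-\Sigma| .$$

**Proof:** Enlarging $S$, we may assume that it has the same dimension as $\hat S$. Let $P$ and $\hat P$ be the two orthogonal projections. The difference of the two integrals is $\operatorname{tr}((P-\hat P)\Sigma)$. Since $\operatorname{tr}((P-\hat P)\Sigma')\le0$, it is at most $|P-\hat P|\,|\Sigma-\Sigma'|$, and $|P-\hat P|\le\sqrt{2N}$. □

**Lemma 4.7** *If $\hat\gamma$ minimizes the empirical error $\hat L$ on $n_2$ observations over a fixed finite class $\mathcal H$, then*
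$$\mathbb EL(\hat\gamma)\le2\min_{\gamma\in\mathcal H}L(\gamma)+\frac{2\log\#\mathcal H}{n_2}.$$

**Proof:** For each $\gamma$, we have $\mathbb Ee^{-n_2\hat L(\gamma)}=(1-(1-e^{-1})L(\gamma))^{n_2}\le e^{-n_2L(\gamma)/2}$. Summing over $\mathcal H$ and using Jensen's inequality,
$$\mathbb E\max_{\gamma\in\mathcal H}\big(L(\gamma)/2-\hat L(\gamma)\big)\le\frac{\log\#\mathcal H}{n_2}.$$
Since $\mathbb E\hat L(\hat\gamma)\le\min_{\mathcal H}L$, the lemma follows. □

### 4.3 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1:** Recall that $\varepsilon=\delta/14$, so that $d\varepsilon^2/(2A)=d\delta^2/(392A)$. We may assume that $Be^{-d\varepsilon^2/(2A)}\le1/e$, since otherwise the bound exceeds $1$. Let $p_y=\mathbf P(Y=y)$ and $p=\min\{p_0,p_1\}$. The class $\mathcal H$ always contains a constant classifier of error $p$. By Proposition 4.1(ii), $\log\#\mathcal H\le4N_\varepsilon^2+2$. If $p=0$, Lemma 4.7 gives the result, so we assume that $p>0$.

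Let $\nu_y$ be the law of $X$ given $Y=y$, and let $\Sigma_y$ be its second moment matrix. Since $|X|\le A$, we have $\mathbb E|\hat\Sigma_y/p_y-\Sigma_y|^2\le A^4/(n_1p_y)$. Consider the event
$$\Omega=\Big\{\sqrt{2N_\varepsilon}\,|\hat\Sigma_y/p_y-\Sigma_y|\le5\varepsilon^2\ \text{ for }y=0,1\Big\}.$$
By Chebyshev's inequality,
$$p\,\mathbf P(\Omega^c)\le\frac{A^4N_\varepsilon}{\varepsilon^4n_1}.\tag{4.9}$$

We show that, on $\Omega$, the class $\mathcal H$ contains a good classifier. Let $S_y$ be the subspace given by Proposition 4.1(i) for $\mu_y$. The function $\operatorname{dist}(\cdot,S_y)$ is 1-Lipschitz and has mean at most $\varepsilon$ under $\mu_y$. By Lemma 4.5, its norm in $L^2(\nu_y)$ is at most $2\varepsilon$. By Lemma 4.6, the norm of $\operatorname{dist}(\cdot,\hat S_y)$ in $L^2(\nu_y)$ is then at most $3\varepsilon$. Since $W_1(\mu_y,\nu_y)\le\varepsilon$, we obtain $\int|x-Qx|\,\mu_y(\mathrm dx)\le4\varepsilon$. Hence
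$$W_1(Q_\#\mu_0,Q_\#\mu_1)\ge\delta-8\varepsilon=6\varepsilon .$$

Both projected laws belong to $\mathcal P_{m'}$. Choose $\eta_i$ within $\varepsilon$ of $Q_\#\mu_0$, and $\eta_j$ within $\varepsilon$ of $Q_\#\mu_1$. Then $W_1(\eta_i,\eta_j)\ge4\varepsilon$, and (3.1) gives
$$\int\varphi_{ij}\circ Q\,\mathrm d\mu_0\le-\varepsilon,\qquad\int\varphi_{ij}\circ Q\,\mathrm d\mu_1\ge\varepsilon .$$
By the tail bound of Lemma 4.5, the classifier $\mathbf 1_{\{\varphi_{ij}(Qx)>0\}}$ has error at most $Be^{-d\varepsilon^2/(2A)}$ on each class.

Finally, apply Lemma 4.7 conditionally on the first $n_1$ observations. Together with (4.9), it yields
$$\mathbb EL(\hat\gamma_n)\le2Be^{-d\varepsilon^2/(2A)}+\frac{2A^4N_\varepsilon}{\varepsilon^4n_1}+\frac{8N_\varepsilon^2+4}{n_2}.$$
As $n_1,n_2\ge n/3$, the last two terms add up to at most $d^{\,\delta^{-C}}/n$. □

**Proof of Theorem 3.2:** Let $\varepsilon=\delta/10$. Carry out steps 1 and 2 of the rule with a single class. By Proposition 4.1(i) and Lemma 4.6,
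$$\mathbb E\,W_1(\mu,Q_\#\mu)\le\Big(\varepsilon^2+A^2\sqrt{2N_\varepsilon/n_1}\Big)^{1/2}.$$
Let $\mu'$ be the empirical law of the last $n_2$ points $QX_i$. Define $\hat\mu_n$ as an element $\eta_l$ of the net which minimizes $\max_{i,j}|\int\varphi_{ij}\,\mathrm d(\eta_l-\mu')|$, viewed as a law on the range of $Q$.

Put $Z=\max_{i,j}|\int\varphi_{ij}\,\mathrm d(\mu'-Q_\#\mu)|$, and let $\eta$ be an element of the net within $\varepsilon$ of $Q_\#\mu$. The criterion is at most $\varepsilon+Z$ at $\eta$, and hence also at $\hat\mu_n$. By (3.1), $W_1(\hat\mu_n,\eta)\le2\varepsilon+2Z$, so that
$$W_1(\hat\mu_n,Q_\#\mu)\le3\varepsilon+2Z .$$
Each $\varphi_{ij}$ varies by at most $2A$ on the ball of radius $A$, and $\log J\le N_\varepsilon^2$. Hoeffding's maximal inequality therefore gives $\mathbb EZ\le CN_\varepsilon/\sqrt{n_2}$. For $n\ge d^{\,\delta^{-C}}$, the total expected error is at most $2\varepsilon+3\varepsilon+2\varepsilon\le\delta$. □

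### 4.4 Proof of Theorem 3.3

We use the standard bound $\mathbf P(\langle z,z_0\rangle\ge t)\le e^{-dt^2/2}$ for $z$ uniform on $S^d$, $z_0\in S^d$ and $t\geq 0$.

**Proof of (i):** Let $k=\lfloor1/(16\delta^2)\rfloor$. Since $\delta\le1/14$, we have $n\le d^{k-5}$. All limits are taken as $d\to\infty$ with $k$ fixed. Let $G$ be a $d^2\times(d+1)^k$ matrix with independent $N(0,d^{-2})$ entries. For $z\in S^d$, define
$$F(z)=Gz^{\otimes k},\qquad\Psi_y(z)=\tfrac12\big(z,\ (-1)^yk^{-1/2}F(z)\big).$$
Class $y$ is the image under $\Psi_y$ of the uniform law on $S^d$. The unit sphere is admissible for $A\ge\pi$.

Consider the $2k$-linear form
$$\big\langle(G^{\mathsf T}G-I)\,z_1\otimes\dots\otimes z_k,\ z_{k+1}\otimes\dots\otimes z_{2k}\big\rangle .$$
Its norm is at most twice its maximal modulus over the $2k$-tuples from a $1/(4k)$-net of $S^d$. There are at most $(1+8k)^{2k(d+1)}$ such tuples. By Bernstein's inequality, each value exceeds $t\in(0,1)$ in modulus with probability at most $2e^{-cd^2t^2}$, where $c>0$ is absolute. So the norm tends to $0$ in probability.

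Along a unit-speed great circle, the derivative of $z^{\otimes k}$ is a sum of $k$ orthonormal product tensors. Hence, on an event $\Omega$ whose probability tends to $1$, we have $0.95\le|F|\le1.05$, and $F$ is $1.05\sqrt k$-Lipschitz for the geodesic distance. On $\Omega$, both class laws belong to $\mathcal P_m$. Moreover, if $|z-z'|\le1/(2\sqrt k)$, then $|F(z)+F(z')|\ge1.9-1.05\,\pi/4\ge1$. It follows that, for all $z$ and $z'$,
$$|\Psi_0(z)-\Psi_1(z')|\ge\frac1{4\sqrt k}\ge\delta .$$

Now average the error over $G$, without conditioning on $\Omega$. Write $X_i=\Psi_{Y_i}(z_i)$ and $X=\Psi_Y(z)$, and let $S$ be the span of the $z_i^{\otimes k}$. Decompose $z^{\otimes k}=w+w'$, with $w\in S$ and $w'\perp S$. If $\Sigma$ is the second moment matrix of $z^{\otimes k}$ and $z'$ is an independent copy of $z$, then
$$\mathbb E|w|^2\le\sqrt n\,|\Sigma|=\big(n\,\mathbb E\langle z,z'\rangle^{2k}\big)^{1/2}\le\sqrt n\,(2k/d)^{k/2}=O(d^{-5/2}).$$

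Condition on the $(z_i,Y_i)$, on $z$, and on the restriction of $G$ to $S$. These determine the training sample. Given $Y=y$ as well, the vector $(-1)^yF(z)$ is Gaussian with mean $(-1)^yGw$ and covariance $d^{-2}|w'|^2I$. The total variation distance between the two laws is at most $d\,|Gw|/|w'|$. This tends to $0$ in probability, because $\mathbb E|Gw|^2=\mathbb E|w|^2=O(d^{-5/2})$ and $|w'|^2=1-|w|^2$. So the average error of any rule is at least $1/2-o(1)$, uniformly over rules. For large $d$, some realization of $G$ in $\Omega$ gives an expected error of at least $1/4$. □

**Proof of (ii):** In this proof, $C$ is an absolute constant. Let $z_1,\dots,z_J$ be a maximal subset of $S^d$ with pairwise inner products at most $1/2$. By maximality and the bound recalled above, $J\ge e^{d/8}$. The geodesic balls $B(z_j,1/2)$ are disjoint.

Fix smooth functions $\chi,\tilde\chi:[0,\infty)\to[0,1]$ as follows: $\chi=1$ on $[0,1/5]$ and $\chi=0$ on $[2/5,\infty)$, while $\tilde\chi=1$ on $[0,2/5]$ and $\tilde\chi=0$ on $[1/2,\infty)$. For signs $s_j\in\{-1,1\}$, set
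$$R(z)=1+31\sum_j\chi(d_g(z,z_j)),\qquad\alpha(z)=\frac\pi2\sum_js_j\tilde\chi(d_g(z,z_j)),$$
$$\Psi_y(z)=\big(R(z)z,\ (-1)^ye^{\mathrm i\alpha(z)}\big)\in\mathbb R^{d+1}\times\mathbb C .$$

Along unit-speed great circles, the first two derivatives of $\Psi_y$ and $\alpha$ are bounded by $C$. Since $R\ge1$, we also have $|\Psi_y(z)-\Psi_{y'}(z')|\ge|z-z'|$ for all $y,y'$. Thus $M_y=\Psi_y(S^d)$ is an embedded sphere of diameter at most $C$. Taylor's formula and the formula for the reach in Section 2 show that its reach is at least $1/C$. If $|z-z'|\le1/C$, the last coordinates of $\Psi_0(z)$ and $\Psi_1(z')$ differ by at least $1$. So $M_0$ and $M_1$ are at distance at least $1/C$. Dividing by $33$ puts both in the unit ball, and only changes these constants.

The volume element of $\Psi_y$ depends neither on $y$ nor on the signs, and it is the same around each $z_j$. It is at most $C$ outside the balls $B(z_j,2/5)$, and equals $32^d$ on $B(z_j,1/5)$. By Bishop–Gromov comparison, the latter ball contains a fraction at least $(5\pi)^{-d}$ of the volume of $S^d$, and $32/(5\pi)>2$. Hence, if $\Psi_y(z)$ is uniform on $M_y$, then $z$ lies in one of the balls $B(z_j,2/5)$ with probability at least $1-C2^{-d}$. Each ball $B(z_j,1/2)$ has probability at most $1/J$.

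Take independent uniform signs. With probability at least $1-C2^{-d}-n/J$, the test point comes from a ball $B(z_j,2/5)$ such that no training point comes from $B(z_j,1/2)$. On this event, the training sample does not depend on $s_j$, and the test point reveals only $z$ and $(-1)^Ys_j$. So any rule errs with conditional probability $1/2$. For large $d$, the average error exceeds $1/4$, and hence so does the error for some choice of the signs. □

**Proof of (iii):** The example is of the type considered by Hall et al. (2005). Let $z\in S^d$ be a test point of class $1$, and let $z_i=X_i/|X_i|$. With probability at least $1-ne^{-d/32}$, we have $|\langle z,z_i\rangle|<1/4$ for the training points of class $1$ in the weaker one-sided form $\langle z,z_i\rangle<1/4$, and $\langle z,z_i\rangle>-1/4$ for those of class $0$; only these one-sided bounds are used. The squared distance from $z$ to a point of class $0$ is then $5/4-\langle z,z_i\rangle<3/2$. The squared distance to a point of class $1$ is $2-2\langle z,z_i\rangle>3/2$. So every point of class $0$ receives at least as much weight as every point of class $1$, whatever $K$ and $h$ are.

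With probability at least $1/2$, at least half of the sample has label $0$. When both events occur, the rule predicts $0$. Its expected error is therefore at least $\frac13(\frac12-ne^{-d/32})$, which exceeds $1/7$ for $n\le e^{d/40}$ and large $d$. □
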